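\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\title{On When Irrelevant Variables Are Necessary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Helmbold and Long found sources on which accurate classification requires using many irrelevant variables. We determine when this can happen, for arbitrary target functions, if the distribution of the variables is known. For a family of distributions closed under conditioning and independent copying, it happens if and only if block Gibbs samplers for the variables have unbounded relaxation time. Moreover, the worst-case factor by which false discovery rate control inflates the minimax excess risk is bounded above and below by such relaxation times. We also give a polynomial-time reduction that equips any learning algorithm with finite-sample false discovery rate control, using no additional labels. The algorithm is run once, with decoy copies of each variable, and its excess risk is then multiplied by at most $(1+\delta)\kappa$, up to an arbitrarily small additive term. Here $\kappa$ is $1$ for independent variables and at most the condition number for Gaussian ones. The factor $\kappa$ cannot be improved.
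\end{abstract}

\noindent\textbf{Keywords:} Feature Selection, False Discovery Rate, Knockoffs, Gibbs Sampling, Learning Theory

\section{Introduction}

The user of an accurate predictor usually wants to know which variables matter. Helmbold and Long \cite{HL} showed that this can be too much to ask. They called an algorithm \emph{exclusive} if the expected fraction of relevant variables in its model is at least a prescribed constant. On certain naive Bayes sources, a vote over nearly all the variables has error tending to zero, while the error of every exclusive algorithm stays above a positive constant. They left open how far this effect extends beyond their sources.

We answer this question for learners that know the distribution of the variables, which we call the \emph{design}. A variable is irrelevant if the label is independent of it given the other variables. No assumption is made about how the label depends on the relevant ones.

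An example suggests what the answer should involve. Suppose that each of $N$ boolean variables independently agrees with a hidden fair bit with probability $1/2+\gamma$, and that the label is the majority of an unknown half of them. When $\gamma^2N$ is large, every half votes the same way on almost every input. The vote over all the variables is then accurate, and the labels say almost nothing about which half is relevant. The same redundancy traps a Markov chain. If we repeatedly erase half of the variables and redraw them given the rest, the majority almost never changes.

We show that a slow chain of this kind is the only obstruction. Let $\tau_\beta$ be the largest relaxation time, over a family of designs, of a block Gibbs sampler that redraws each variable with probability at least $\beta$. Let $\rho_\alpha$ be the largest factor by which the minimax excess squared error can grow when the expected fraction of irrelevant variables in the model is limited to $\alpha$. For families closed under conditioning and independent copying, Theorems~\ref{t:upper} and~\ref{t:lower} give, for $\alpha\le 1/2$,
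\begin{equation}\label{e:main}
\tfrac12\,\tau_{2\alpha}\;\le\;\rho_\alpha\;\le\;2\,\tau_{\alpha/2}.
\end{equation}
The middle quantity ranges over all learning problems and sample sizes, whereas the outer ones do not mention labels. Theorem~\ref{t:dichotomy} shows that a separation like that of \cite{HL}, between vanishing and constant classification error, occurs exactly when $\tau_{1/2}=\infty$. Thus it never occurs for independent variables. For Gaussian variables it occurs exactly when the correlation matrices have unbounded condition number. For ferromagnetic Ising models of bounded degree it begins exactly at the tree uniqueness threshold.

The upper bound in (\ref{e:main}) comes from the minimax theorem and supplies no algorithm. Our second main result, Theorem~\ref{t:wrapper}, supplies one that covers all three of these cases. It hides each variable among $O(1/(\alpha\delta^2))$ decoys, runs an arbitrary base learner once, and prunes the resulting hypothesis. On every source, the expected fraction of irrelevant variables in the pruned model is at most $\alpha$, and
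\begin{equation}\label{e:main2}
\text{excess risk of the pruned model}\;\le\;(1+\delta)\,\kappa\cdot(\text{excess risk of the base learner}),
\end{equation}
up to an additive term that can be made as small as we like by computation alone. The constant $\kappa$ depends only on the design. For independent variables it is $1$. In that case a learner that \emph{tolerates} a constant factor more irrelevant variables can be made to \emph{avoid} them, with the same labels and nearly the same accuracy. This holds whatever interactions the target has, and however weak the individual variables are.

\paragraph{Relationship to Previous Work}
Exclusiveness is control of the false discovery rate (FDR). Donoho and Jin \cite{DJ} also observed that good classifiers for rare and weak features can have a high FDR. In the other direction, FDR control is known to be compatible with minimax estimation for sparse normal means \cite{ABDJ} and, asymptotically and under further conditions, for sparse linear regression with independent Gaussian variables \cite{SC,Song}. These analyses concern particular models. We know of no earlier characterization over all learning problems.

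A known design is the standing assumption of model-X knockoffs \cite{CFJL}, which build on \cite{BC}. Knockoffs control the FDR for any source and any importance statistic, but nothing forces them to select anything. Their power and prediction error have been analyzed for linear models \cite{FDLL,WBC}, and statistics that are optimal among knockoff procedures are studied in \cite{SF}. Other selection methods also accept black-box predictors \cite{HRT,RTN,WRZ}. As far as we know, (\ref{e:main2}) is the first guarantee that an FDR-controlled selection retains the accuracy of an arbitrary learner on an arbitrary target. Blum \cite{Blum} describes how to extract a relevant variable from a junta learner by repeated calls. Karakulev and Singh \cite{KS} compare the sample complexities of prediction and of estimating Shapley values under a known design. That task does not require telling small contributions from zero.

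Several of our ingredients are borrowed. Thresholding posterior inclusion probabilities goes back at least to Barbieri and Berger \cite{BB}. The inequality defining $\tau_\beta$ is the variance form of block factorization \cite{CP,Blanca}. Galicza and Pete \cite{GP1,GP2} study the closely related question of reconstructing a function from a sparse subset of its inputs. They show that this is impossible for independent inputs, note the role of supermodularity, and treat Ising models by way of susceptibility and block dynamics. Our decoys are knockoffs generated through a latent variable \cite{GGZ}, in multiple copies \cite{GZ,EK}. Our stopping rule is the Selective SeqStep+ rule of \cite{BC}, which we analyze by the leave-one-out method of \cite{BCS}. The pruning adapts the relaxation for submodular covering of \cite{IN} and Fujishige's lexicographically optimal base \cite{Fuj}. What is new in the algorithm is the use of these last two tools as a knockoff statistic, and the proof that the signal it discards can be charged to the base learner's error.

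Section~\ref{s:tools} collects tools. Section~\ref{s:basic} gives the setting and bounds the cost of restricting a fixed predictor. Section~\ref{s:learning} proves the two upper bounds and Section~\ref{s:lower} the lower bounds. Section~\ref{s:examples} treats particular designs.

\section{Variance and submodularity bounds}\label{s:tools}

We write $\|\cdot\|$ for the $L^2$ norm and $[N]=\{1,\dots,N\}$. A set function $F$ is \emph{submodular} if $F(A\cup B)+F(A\cap B)\le F(A)+F(B)$. Its \emph{Lov\'asz extension} is
\[
\widehat F(x)=\int_0^1F(\{c:x_c>t\})\,dt,\qquad x\in[0,1]^n .
\]
We use the following facts.

\begin{itemize}
\item[(T1)] If $F$ is submodular then $\widehat F$ is convex \cite{Lov}.

\item[(T2)] Let the coordinates of $Z$ be independent given $W$, and let $h=h(Z)\in L^2$. Put $\Pi_Ah=\E[h\mid W,Z_{A^c}]$ and $F(A)=\|h-\Pi_Ah\|^2$. Then $F$ is nondecreasing and submodular, $F(\emptyset)=0$, and $F(B)-F(A)=\|\Pi_Ah-\Pi_Bh\|^2$ for $A\subseteq B$ (see Appendix~\ref{a:sub}).

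\item[(T3)] Let $F$ be submodular on $n$ elements, and suppose that we can draw $[0,1]$-valued unbiased estimates of its values. Let $t\in[0,1]$, and let $\mathcal C\subseteq[0,1]^n$ be a polytope onto which we can project efficiently. In time polynomial in $n$ and $1/\zeta$, we can minimize $\widehat F$ over $\mathcal C$, or $F(A)-t|A|$ over sets $A$, with expected additive error at most $\zeta$ (see Appendix~\ref{a:opt}).

\item[(T4)] Let $X,X'$ be consecutive states of a stationary reversible Markov chain whose spectral gap is less than $\phi^2/8$. Then some event $B$ with $0<\PP[X\in B]\le1/2$ has $\PP[X\in B,X'\notin B]\le\phi\,\PP[X\in B]$. This is Cheeger's inequality \cite{LS}.

\item[(T5)] Let $U,W$ be jointly Gaussian vectors. If $\Var(f(U))\le\kappa\,\E\Var(f(U)\mid W)$ for all linear $f$, then the same holds for all square-integrable $f$. This is the Gaussian maximal correlation theorem \cite{KR}.
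\end{itemize}

\section{The accuracy of models restricted to probably relevant variables}\label{s:basic}

A \emph{design} $P$ is the law of a vector $X=(X_1,\dots,X_N)$ whose coordinates lie in standard Borel spaces. We assume that $P$ has the same null sets as some product measure. A \emph{source} with design $P$ is a law for $(X,Y)$ with $X\sim P$ and $\E Y^2<\infty$. Its set $R$ of \emph{relevant} variables is the smallest set such that the law of $Y$ given $X$ is a function of $X_R$. A smallest set exists because, by our assumption and Fubini's theorem, such sets are closed under intersection. On the sources of \cite{HL} this agrees with their notion of relevance.

Let $f=\E[Y\mid X]$. A \emph{model} is a set $V\subseteq[N]$ together with a function $g$ of $X_V$. Its \emph{excess risk} is $\|g-f\|^2=\E(g-Y)^2-\E(f-Y)^2$. An algorithm, possibly randomized, maps $m$ independent examples to a model. A \emph{problem} is a sample size $m$ and a set of sources with a common design, all having densities with respect to one $\sigma$-finite measure.

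\begin{definition}
An algorithm is \emph{exclusive at level $\alpha$} on a set of sources if, for each of them,
\[
\E\left[\frac{|V\setminus R|}{\max\{|V|,1\}}\right]\le\alpha .
\]
\end{definition}

This corresponds to $\lambda$-exclusiveness in \cite{HL} with $\lambda=1-\alpha$. There $V$ is the set of variables on which $g$ actually depends. Our lower bounds cover that convention, and an arbitrarily small perturbation makes a real-valued $g$ depend on every nonconstant variable in $V$.

Throughout, $\cP$ is a \emph{hereditary} family of designs. This means two things. If $P\in\cP$, then almost every conditional law of some of its variables given the others is in $\cP$. And $P^{\otimes k}\in\cP$ for every $k$.

\begin{definition}
The \emph{price of exclusiveness} $\rho_\alpha$ of $\cP$ is the infimum of the $C\ge1$ with the following property (and $\infty$ if there are none). For every problem with design in $\cP$ and every $\epsilon>0$, if some algorithm has expected excess risk at most $\epsilon$ on all of its sources, then some algorithm that is exclusive at level $\alpha$ on them has expected excess risk at most $C\epsilon$ on all of them.
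\end{definition}

For $h\in L^2(P)$ and $A\subseteq[N]$, let $G_h(A)=\E\Var(h\mid X_{A^c})$. This is the squared distance from $h$ to the functions that ignore $X_A$.

\begin{definition}
For $0<\beta\le1$, let $\tau_\beta$ be the least $\tau\ge1$ (or $\infty$) such that
\[
\Var(h)\le\tau\,\E\,G_h(A)
\]
for all $P\in\cP$, all $h\in L^2(P)$, and all random sets $A$ with $\PP[i\in A]\ge\beta$ for every $i$.
\end{definition}

The block Gibbs sampler draws $A$, independently of $X$, and then redraws $X_A$ given $X_{A^c}$. Its Dirichlet form is $\E\,G_h(A)$. So $\tau_\beta$ is the supremum of the inverse spectral gaps of these chains.

Applying the definition conditionally on $X_{U^c}$ gives
\begin{equation}\label{e:cond}
G_h(U)\le\tau_\beta\,\E\,G_h(A)\qquad\text{if $A\subseteq U$ and $\PP[i\in A]\ge\beta$ for all $i\in U$.}
\end{equation}
Clearly $\tau_\beta$ is nonincreasing in $\beta$. We also have (see Appendix~\ref{a:tau})
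\begin{equation}\label{e:power}
\tau_\beta\le\tau_{1/2}^{\,1+\lceil\log_2(1/\beta)\rceil},
\end{equation}
so the $\tau_\beta$ with $\beta\le1/2$ are either all finite or all infinite.

Our first theorem concerns a fixed predictor $h$ and an uncertain target. It bounds the cost of averaging out, all at once, the variables that have an appreciable chance of being irrelevant.

\begin{theorem}\label{t:restrict}
Let $P\in\cP$ and $\tau_\beta<\infty$. Let $(f,R)$ be a random pair, taking finitely many values, in which $f\in L^2(P)$ is a function of $X_R$. Let $V$ be a fixed set with $\PP[i\notin R]\ge\beta$ for all $i\notin V$. Then every fixed $h\in L^2(P)$ satisfies
\[
\E\,\big\|\E[h\mid X_V]-f\big\|^2\le\tau_\beta\,\E\,\|h-f\|^2,
\]
where the outer expectations are over $(f,R)$.
\end{theorem}

\begin{proof}
Write $E_S$ for conditional expectation given $X_S$. Let $u=f-E_Vf$ and $v=h-E_Vh$, and let $\bar u$ be the average of $u$ over $(f,R)$. Since $E_V\bar u=0$, inequality (\ref{e:cond}) with $U=V^c$ and $A=(R\cup V)^c$ gives $\|\bar u\|^2\le\tau_\beta\,\E\|\bar u-E_{R\cup V}\bar u\|^2$. Equivalently,
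\[
\E\|E_{R\cup V}\bar u\|^2\le(1-1/\tau_\beta)\|\bar u\|^2 .
\]
Since $u$ is a function of $X_{R\cup V}$, the Cauchy--Schwarz inequality gives
\[
\|\bar u\|^2=\E\langle u,E_{R\cup V}\bar u\rangle\le(\E\|u\|^2)^{1/2}\,(1-1/\tau_\beta)^{1/2}\,\|\bar u\| .
\]
Hence $\|\bar u\|^2\le(1-1/\tau_\beta)\E\|u\|^2$. As $v$ is not random,
\[
\E\|u-v\|^2\ge\E\|u\|^2-\|\bar u\|^2\ge\E\|u\|^2/\tau_\beta .
\]
The theorem follows on comparing the orthogonal decompositions
\[
\|E_Vh-f\|^2=\|E_V(h-f)\|^2+\|u\|^2,\qquad \|h-f\|^2=\|E_V(h-f)\|^2+\|u-v\|^2. \qedhere
\]
\end{proof}

\section{Learning}\label{s:learning}

\subsection{The price of exclusiveness}

\begin{theorem}\label{t:upper}
If $0<\beta<\alpha<1$, then $\rho_\alpha\le\tau_\beta/(1-\beta/\alpha)$.
\end{theorem}

\begin{proof}
Assume $\tau_\beta<\infty$. Fix a problem, and an algorithm with expected excess risk at most $\epsilon$ on each of its sources. Let $\omega$ consist of the sample and the algorithm's random bits, and let $h_\omega$ be its hypothesis. Under source $Q$, $\omega$ has a density $p_Q$ with respect to a fixed $\sigma$-finite measure $\mu$.

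A \emph{selection rule} $\varphi$ picks $V$ with probability $\varphi_V(\omega)$ and outputs $\E[h_\omega\mid X_V]$. The selection rules form a convex, weak-$*$ compact subset of $L^\infty(\mu)^{2^N}$. With $c=(\alpha-\beta)/(\tau_\beta\epsilon)$, define
\[
\ell(\varphi,Q)=\sum_V\int\varphi_V(\omega)\left(\frac{|V\setminus R_Q|}{\max\{|V|,1\}}+c\,\big\|\E[h_\omega\mid X_V]-f_Q\big\|^2\right)p_Q(\omega)\,d\mu(\omega).
\]
The squared norm is at most $\|h_\omega-f_Q\|^2+\|f_Q\|^2$, which is integrable against $p_Q$. So $\ell$ is affine and weak-$*$ continuous in $\varphi$.

Take any finitely supported prior on the sources, and let $V(\omega)$ contain the variables whose posterior probability of being irrelevant is less than $\beta$. The posterior mean of the first term in the parentheses is at most $\beta$. Theorem~\ref{t:restrict}, applied to the posterior and averaged over $\omega$, bounds the mean of the second by $c\tau_\beta\epsilon=\alpha-\beta$. Thus for every such prior some rule has average loss at most $\alpha$.

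By the minimax theorem \cite{Fan}, a single rule has $\ell(\varphi,Q)\le\alpha$ for all $Q$. Both terms are nonnegative. So this rule is exclusive at level $\alpha$, and its expected excess risk is at most $\alpha/c=\tau_\beta\epsilon/(1-\beta/\alpha)$.
\end{proof}

\subsection{An efficient algorithm}

The rule just obtained depends on the whole problem, and it is exclusive only on that problem's sources. We now give an algorithm with neither drawback. It uses a representation of the design as a mixture of product distributions.

\begin{definition}
A random element $W$, jointly distributed with $X\sim P$, is a \emph{decoupling with constant $\kappa\ge1$} if $X_1,\dots,X_N$ are independent given $W$ and
\begin{equation}\label{e:kappa}
\E\Var(f\mid X_V)\le\kappa\;\E\Var(f\mid W,X_V)\qquad\text{for all $V\subseteq[N]$ and $f\in L^2(P)$.}
\end{equation}
\end{definition}

For independent variables a constant $W$ has $\kappa=1$. Section~\ref{s:examples} gives other examples. Running times count as one step an evaluation of the base learner's hypothesis, a draw of $X_i$ given $W$, or a draw of $W$ given a subset of the variables. For independent variables, unlabeled examples supply all of these draws.

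Given $M$ and $s\in[M]^N$, we \emph{inflate} an example $(X,Y)$ as follows. Draw $W$ given $X$, and set $Z_{i,s_i}=X_i$. Draw each remaining $Z_{i,a}$, for $a\in[M]$, independently from the law of $X_i$ given $W$. The inflated example is $(Z,Y)$. We call
\[
D=\{(i,a):a\ne s_i\}
\]
the set of \emph{decoys}. Note that $\E[Y\mid W,Z]=f(X)$, and that the law of $(W,Z)$ does not depend on $s$.

\begin{theorem}\label{t:wrapper}
Let $P$ have a decoupling with constant $\kappa$. Let $\alpha,\delta,\eta\in(0,1]$, and put
\[
r=\lceil3/\delta\rceil,\qquad M=2r+\lceil2r^2/\alpha\rceil .
\]
Take any base learner that maps examples with $MN$ variables to a $[0,1]$-valued hypothesis $h$. The algorithm below inflates its $m$ examples, calls the base learner once, takes $\mathrm{poly}(N,1/\alpha,1/\delta,1/\eta)$ further steps, and outputs a model $(V,g)$. For every $m$ and every source with design $P$, it is exclusive at level $\alpha$ and
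\[
\E\|g-f\|^2\le\kappa\big((1+\delta)\,\E\|h-f\|^2+\eta\big).
\]
\end{theorem}

Since $\E\Var(f\mid X_V)\le\|g-f\|^2$, the theorem also bounds the signal missed by the selected variables. If $Y\in\{0,1\}$ and the base learner outputs classifiers with expected error $\epsilon$, then $\E(g-Y)^2\le\kappa((1+\delta)\epsilon+\eta)$, and thresholding $g$ at $1/2$ gives error at most four times this.

\medskip\noindent\textbf{The algorithm.} It has an integer parameter $J$, chosen later.
\begin{enumerate}
\item \emph{Train.} Draw $s$ uniformly from $[M]^N$. Inflate all the examples with this $s$, and run the base learner to get $h$. For $A\subseteq[N]\times[M]$, let $F(A)=\|h-\Pi_Ah\|^2$ as in (T2).

\item \emph{Shortlist.} Find an approximate minimizer $x$ of $\widehat F$ over
\[
\mathcal C=\Big\{x\in[0,1]^{N\times M}:\ \textstyle\sum_{a}(1-x_{i,a})\le r\text{ for all }i\Big\}.
\]
For each $i$, shortlist the $2r$ copies $(i,a)$ with the smallest $x_{i,a}$, breaking ties by index. Let $L$ be the set of all copies that are not shortlisted.

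\item \emph{Rank.} For $B\subseteq[N]$, let $H(B)=F(L\cup(B\times[M]))$. Let $B_0=\emptyset$. For $1\le j<J$, let $B_j$ approximately minimize $H(B)-(j/J)|B|$ over $B\supseteq B_{j-1}$. Let $B_J=[N]$.

\item \emph{Filter.} Call $i$ a \emph{hit} if $(i,s_i)$ is shortlisted, and a \emph{miss} otherwise. Let $a_j$ and $b_j$ be the numbers of hits and misses outside $B_j$. Let $j^*$ be the least $j\ge0$ with $1+b_j\le ra_j$, or $J$ if there is none. Output the set $V$ of hits outside $B_{j^*}$, and $g=\E[h(Z)\mid X_V]$.
\end{enumerate}

Steps 2 and 3 use only $h$ and fresh draws of $(W,Z)$, and never look at $s$. Let $e_0\ge0$ be the additive error of the minimization in Step 2, let $e_j\ge0$ be that of $B_j$, and put $e=\sum_{j=1}^Je_j$. Since $0\le H\le1$, the set $[N]$ is an exact minimizer for $j=J$, so $e_J=0$. The function $H$ is nondecreasing and submodular because $F$ is.

We prove Theorem~\ref{t:wrapper} through four lemmas. The first gives exclusiveness. The other three charge everything that the algorithm discards to $F(D)$, the part of the base learner's error that comes from using decoys.

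\begin{lemma}\label{l:fdr}
The algorithm is exclusive at level $\alpha$, whatever the errors $e_j$ are.
\end{lemma}

\begin{proof}
The law of $(W,Z)$ does not depend on $s$, and the law of $Y$ given $(W,Z)$ is a function of $(Z_{i,s_i})_{i\in R}$. Hence $(s_i)_{i\notin R}$ is independent of the tuple consisting of $(s_i)_{i\in R}$, the inflated sample, the shortlists and the sets $B_j$. Condition on this tuple. The irrelevant variables are then hits independently, each with probability $p=2r/M$.

For $i\notin R$, let $j_i$ be the value that $j^*$ would have if $i$ were declared a hit, and let
\[
T_i=\frac{\one[i\notin B_{j_i}]}{1+\#\{\text{misses other than $i$ outside }B_{j_i}\}} .
\]
Then $T_i$ is independent of whether $i$ is a hit. If $V\neq\emptyset$, then $|V|=a_{j^*}\ge(1+b_{j^*})/r$. Therefore
\[
\E\,\frac{|V\setminus R|}{\max\{|V|,1\}}\le r\,\E\sum_{i\notin R}\one[i\text{ is a hit}]\,T_i=\frac{rp}{1-p}\;\E\sum_{i\notin R}\one[i\text{ is a miss}]\,T_i .
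\]
Suppose that $i$ is a miss and $T_i>0$. Then $j_i<J$, and $i$ lies outside $B_j$ for all $j\le j_i$. For those $j$, declaring $i$ a hit turns the stopping condition into $b_j\le r(a_j+1)$. So $j_i$ is the least index $j'$ satisfying this inequality, which does not depend on $i$, and $T_i=1/b_{j'}$. There are at most $b_{j'}$ such variables $i$. The last sum is therefore at most $1$, and $rp/(1-p)=2r^2/(M-2r)\le\alpha$.
\end{proof}

\begin{lemma}\label{l:short}
$F(L\cup D)-F(D)\le2F(D)/r+2e_0$.
\end{lemma}

\begin{proof}
Let $x^\circ$ equal $x$ on $D$ and $0$ elsewhere, and let $x'=(1-1/r)x^\circ+(1/r)\one_D$. For each $i$,
\[
\sum_a(1-x'_{i,a})=1+(1-1/r)\sum_{a\ne s_i}(1-x_{i,a})\le r,
\]
so $x'\in\mathcal C$. By (T1), $\widehat F(x)\le\widehat F(x')+e_0\le\widehat F(x^\circ)+F(D)/r+e_0$. With $L_t=\{c:x_c>t\}$, this reads
\[
\int_0^1\big(F(L_t)-F(L_t\cap D)\big)\,dt\le F(D)/r+e_0 .
\]
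By submodularity the integrand is at least $F(L_t\cup D)-F(D)$, which is nonnegative. At most $2r$ copies of any variable have $x_{i,a}\le1/2$, so $L\subseteq L_t$ for $t\le1/2$. The integral is thus at least $\frac12(F(L\cup D)-F(D))$.
\end{proof}

Give each $i\in B_j\setminus B_{j-1}$ the weight $w_i=(j-1)/J$, and write $w(B)=\sum_{i\in B}w_i$. The next lemma lets us treat $H$ as if it were additive. Up to small errors, the weights never overstate the cost of discarding a set, and they equal that cost for the sets $B_j$.

\begin{lemma}\label{l:rank}
For every $B\subseteq[N]$ and every $j$,
\[
w(B)\le H(B)-H(\emptyset)+e\qquad\text{and}\qquad H(B_j)-H(\emptyset)\le w(B_j)+N/J+e .
\]
\end{lemma}

\begin{proof}
Let $C_j=B_j\setminus B_{j-1}$. For $j\ge2$, the set $B_{j-1}\cup(B\cap C_j)$ was a candidate when $B_{j-1}$ was chosen. This and submodularity give
\begin{align*}
w(B\cap C_j)&\le H\big(B_{j-1}\cup(B\cap C_j)\big)-H(B_{j-1})+e_{j-1}\\
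&\le H(B\cap B_j)-H(B\cap B_{j-1})+e_{j-1}.
\end{align*}
Also $w(B\cap C_1)=0\le H(B\cap B_1)-H(\emptyset)$. Summing over $j$ proves the first inequality.

The set $B_{j-1}$ was a candidate when $B_j$ was chosen, so $H(B_j)-H(B_{j-1})\le w(C_j)+|C_j|/J+e_j$. Summing proves the second.
\end{proof}

\begin{lemma}\label{l:filter}
Let $T=L\cup(B_{j^*}\times[M])$. Then $F(T\cup D)-F(L\cup D)\le F(D)/r+N/J+3e$.
\end{lemma}

\begin{proof}
Let $B^+$ and $B^-$ be the hits and the misses in $B_{j^*}$. For $j<j^*$ the stopping condition fails, so $b_j\ge ra_j$, both sides being integers. Also $b_{j^*}\le ra_{j^*}$; when $j^*=J$ both sides are zero. Subtracting gives
\[
|B^-\setminus B_j|\ge r\,|B^+\setminus B_j|
\]
for $j<j^*$, and for $j\ge j^*$ both sides vanish. The vector $w$ is a nonnegative combination of the indicators of the sets $[N]\setminus B_j$. Hence $w(B^+)\le w(B^-)/r$.

Let $T^-=L\cup(B^-\times[M])$. The true copy of a miss lies in $L$, so $T^-\subseteq L\cup D$. By Lemma~\ref{l:rank} and submodularity,
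\[
w(B^-)\le F(T^-)-F(L)+e\le F(L\cup D)-F(L)+e\le F(D)+e .
\]
Now apply the second part of Lemma~\ref{l:rank} to $B_{j^*}$ and the first part to $B^-$:
\[
F(T)-F(T^-)=H(B_{j^*})-H(B^-)\le w(B^+)+N/J+2e\le F(D)/r+N/J+3e .
\]
Finally, $F(T\cup D)-F(L\cup D)\le F(T)-F(T\cap(L\cup D))\le F(T)-F(T^-)$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{t:wrapper})]
Lemma~\ref{l:fdr} gives exclusiveness. For the accuracy, fix the outcome of the algorithm and let $\xi=2e_0+3e+N/J$. The copies outside $T\cup D$ are exactly the $(i,s_i)$ with $i\in V$. So $u=\Pi_{T\cup D}h$ equals $\E[h\mid W,X_V]$. By (T2) and Lemmas~\ref{l:short} and~\ref{l:filter},
\[
\|u-\Pi_Dh\|^2=F(T\cup D)-F(D)\le\delta F(D)+\xi .
\]
Since $\Pi_Df=f$, we have $\|h-f\|^2=F(D)+\|\Pi_Dh-f\|^2$. Therefore
\begin{align*}
\|u-f\|^2&\le(1+1/\delta)\|u-\Pi_Dh\|^2+(1+\delta)\|\Pi_Dh-f\|^2\\
&\le(1+\delta)\|h-f\|^2+2\xi/\delta .
\end{align*}
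By orthogonality, (\ref{e:kappa}) and Jensen's inequality,
\begin{align*}
\|g-f\|^2&=\E\Var(f\mid X_V)+\|\E[h-f\mid X_V]\|^2\\
&\le\kappa\,\E\Var(f\mid W,X_V)+\|\E[h-f\mid W,X_V]\|^2\;\le\;\kappa\|u-f\|^2 .
\end{align*}
Thus, on every run,
\begin{equation}\label{e:pointwise}
\|g-f\|^2\le\kappa\big((1+\delta)\|h-f\|^2+2\xi/\delta\big).
\end{equation}

It remains to implement the steps. If $Z'$ is obtained from $Z$ by redrawing $Z_A$ given $W$, then $(h(Z)-h(Z'))^2/2$ is a $[0,1]$-valued unbiased estimate of $F(A)$. Take $J=\lceil8N/(\delta\eta)\rceil$. By (T3), polynomial time suffices to make $\E e_j\le\delta\eta/(24J)$ for $0\le j<J$; in Step 3 we apply it to $A\mapsto H(B_{j-1}\cup A)$ on the subsets of $[N]\setminus B_{j-1}$. Then $\E[2\xi/\delta]\le\eta/2$.

To evaluate $g$, we replace the conditional expectation by an average of $h$ over $\lceil1/\eta\rceil$ independent draws of $Z$ given $X_V$, whose random seeds are stored with the model. This average is unbiased, so it adds at most $\eta/4$ to the expected excess risk.
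\end{proof}

\section{Lower bounds}\label{s:lower}

This section shows that relaxation times cannot be avoided in Theorem~\ref{t:upper}, and that $\kappa$ cannot be avoided in Theorem~\ref{t:wrapper}.

\begin{theorem}\label{t:lower}
If $0<\alpha<\beta\le1$, then $\rho_\alpha\ge(1-\alpha/\beta)\,\tau_\beta$.
\end{theorem}

Taking $\beta=2\alpha$ here and $\beta=\alpha/2$ in Theorem~\ref{t:upper} gives (\ref{e:main}). The next definition describes the phenomenon found in \cite{HL}.

\begin{definition}
\emph{Irrelevant variables are necessary} for $\cP$ at level $\alpha$ if there is a sequence of problems, with designs in $\cP$ and labels in $\{0,1\}$, along which the worst-case expected classification error of some algorithm tends to $0$, while that of every algorithm exclusive at level $\alpha$ stays above a positive constant.
\end{definition}

\begin{theorem}\label{t:dichotomy}
For every hereditary $\cP$ and every $\alpha\in(0,1/2)$, the following are equivalent:
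\begin{itemize}
\item[(a)] irrelevant variables are necessary for $\cP$ at level $\alpha$;
\item[(b)] $\rho_\alpha=\infty$;
\item[(c)] $\tau_{1/2}=\infty$.
\end{itemize}
When they hold, the problems can be chosen with noise-free labels and $m\to\infty$, and with the error of every exclusive algorithm at least $1/2-\alpha-o(1)$.
\end{theorem}

All the proofs in this section use one observation: an exclusive algorithm that learns nothing about relevance must often select nothing.

\begin{lemma}\label{l:empty}
Let $A$ be a random set with $\PP[i\in A]\ge\beta>0$ for all $i$. For each value of $A$, let $Q_A$ be a source for which the variables in $A$ are irrelevant. Suppose that the law of $m$ examples from each $Q_A$ is within total variation distance $\zeta$ of one fixed law $\nu$. Then, under each $Q_A$, any algorithm that is exclusive at level $\alpha$ on these sources has
\[
\PP[V=\emptyset]\ge1-(\alpha+\zeta)/\beta-\zeta .
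\]
\end{lemma}

\begin{proof}
Run the algorithm on a sample from $\nu$ drawn independently of $A$. The mean of $|V\cap A|/\max\{|V|,1\}$ is at least $\beta\,\PP_\nu[V\ne\emptyset]$. Changing the law of the sample to that of $Q_A$ shows that this mean is at most $\alpha+\zeta$. A second change of law gives the claim.
\end{proof}

\subsection{Excess risk}

\begin{proof}[Proof (of Theorem~\ref{t:lower})]
We may assume $\tau_\beta>1$. Fix a finite $t$ with $1<t<\tau_\beta$. There are $P\in\cP$, a random set $A$ with $\PP[i\in A]\ge\beta$ for all $i$, and an $h$ with mean $0$ and variance $1$, such that
\[
c:=\E\,\big\|\E[h\mid X_{A^c}]\big\|^2=1-\E\,G_h(A)>1-1/t .
\]
Take $k$ independent copies of the pair $(X,A)$. From now on $X\sim P^{\otimes k}$ denotes the concatenation, $A$ the union of the $k$ sets, and $h$ the sum of the $k$ copies of $h$ divided by $\sqrt k$. Let $f_A=\E[h\mid X_{A^c}]$. It has mean zero, and $\|f_A\|^2$ is an average of $k$ independent $[0,1]$-valued terms with mean $c$.

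Fix a small $\zeta>0$. For large $k$, the event $|\,\|f_A\|^2-c\,|\le\zeta$ has probability at least $1-\zeta$. Condition $A$ on it. Then $\PP[i\in A]\ge\beta-\zeta$ for all $i$.

Let $Q_A$ have $Y=\theta f_A(X)$ plus independent standard Gaussian noise. There are finitely many such sources. So for any $m$, a small enough $\theta>0$ puts the law of each sample within $\zeta$ of the law for $\theta=0$. The predictor $\theta ch$ has excess risk
\[
\theta^2\big(c^2+(1-2c)\|f_A\|^2\big)\le\theta^2\big(c(1-c)+\zeta\big)
\]
on every $Q_A$. A constant predictor has excess risk at least $\theta^2(c-\zeta)$. By Lemma~\ref{l:empty},
\[
\rho_\alpha\ge\Big(1-\frac{\alpha+\zeta}{\beta-\zeta}-\zeta\Big)\frac{c-\zeta}{c(1-c)+\zeta}.
\]
Letting $\zeta\to0$ and using $1-c<1/t$ gives $\rho_\alpha\ge(1-\alpha/\beta)t$. Now let $t\to\tau_\beta$.
\end{proof}

\subsection{Classification error}

\begin{proof}[Proof (of Theorem~\ref{t:dichotomy})]
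(a)$\Rightarrow$(b). Suppose $\rho_\alpha<C<\infty$. The error of a classifier $h$ equals $\|h-f\|^2+\E(Y-f)^2$. So if some algorithm has worst-case expected error at most $\epsilon$, then an exclusive one has $\E(g-Y)^2\le(C+1)\epsilon$. Thresholding $g$ at $1/2$ gives error at most $4(C+1)\epsilon$, and (a) fails.

(b)$\Rightarrow$(c). This follows from Theorem~\ref{t:upper} and (\ref{e:power}).

(c)$\Rightarrow$(a). Let $\phi>0$ be small. By (c) and (T4), there are $P\in\cP$, a random set $A$ with $\PP[i\in A]\ge1/2$ for all $i$, and an event $B$ of probability $p\in(0,1/2]$, such that one step of the stationary block sampler changes $\one_B$ with probability at most $2\phi p$.

Take $k=\lceil1/(p\sqrt\phi)\rceil$ independent copies of $X$, and use the same $A$ in each copy. Again write $X$ and $A$ for the concatenation and the union. Let $h\in\{0,1\}$ be the parity of the number of copies that lie in $B$. Then
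\[
|\E(-1)^h|=(1-2p)^k\le e^{-2/\sqrt\phi},
\]
and one step of the sampler changes $h$ with probability at most $2k\phi p\le4\sqrt\phi$.

Let $q=\PP[h=1\mid X_{A^c}]$ and $y_A=\one[q\ge1/2]$. Given $A$ and $X_{A^c}$, the step changes $h$ with probability $2q(1-q)$, while $y_A\ne h$ with probability $\min\{q,1-q\}\le2q(1-q)$. Hence $\PP[y_A\ne h]$ is at most $4\sqrt\phi$ on average over $A$. Condition $A$ on this probability being at most $\phi^{1/4}$. By Markov's inequality we still have $\PP[i\in A]\ge1/2-4\phi^{1/4}$.

Let $Q_A$ have $Y=y_A(X)$, and let $m=\lceil\phi^{-1/8}\rceil$. As $\phi\to0$, the classifier $h$ has error at most $\phi^{1/4}\to0$ on every $Q_A$. The law of each sample is within $m\phi^{1/4}\to0$ of that of a sample labeled by $h$. By Lemma~\ref{l:empty}, an exclusive algorithm outputs a constant classifier with probability at least $1-2\alpha-o(1)$. A constant classifier has error at least $1/2-o(1)$.
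\end{proof}

If the complements $1-y_A$ are added to this problem, then no fixed classifier is accurate. A single example still lets an unrestricted algorithm choose between $h$ and $1-h$, while the lower bound for exclusive algorithms is unchanged.

\subsection{The decoupling constant}

\begin{theorem}\label{t:kappa}
Let $\kappa\ge1$, $\alpha\in(0,1)$ and $0<C<(1-\sqrt\alpha)^2\kappa$. For any $m$ and $M$ there are a problem whose design has a decoupling with constant $\kappa$, and an $\epsilon>0$, with the following properties. Some $[0,1]$-valued hypothesis has excess risk at most $\epsilon$ on every inflated source. Every algorithm exclusive at level $\alpha$ has expected excess risk at least $C\epsilon$.
\end{theorem}

\begin{proof}
Let $X_i=W+\varepsilon_i$, where $W$ and the $\varepsilon_i$ are independent centered Gaussians with variances $(\kappa-1)/N$ and $1$. The covariance matrix of $X$ has extreme eigenvalues $1$ and $\kappa$. The proof of Corollary~\ref{c:gauss} below shows that $W$ is a decoupling with constant $\kappa$.

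Let $R$ be a uniformly random set of size $K=(1-\beta)N$. Let $f_R=\frac12+\frac\theta K\sum_{i\in R}X_i$, and let $Y$ be $f_R$ plus standard Gaussian noise. Let $h$ be $\frac12$ plus $\theta$ times the average of all $MN$ copies. Then $\|h-f_R\|^2=\theta^2(1/K-1/(MN))\le\theta^2/K$, and truncating $h$ to $[0,1]$ changes this by $o(\theta^2)$ as $\theta\to0$. On the other hand,
\[
\Var(f_R)=\theta^2\big((\kappa-1)/N+1/K\big)\ge(1-\beta)\,\kappa\,\theta^2/K .
\]
Apply Lemma~\ref{l:empty} with $A=R^c$. As $\theta\to0$, the ratio of the two risks is at least $(1-\alpha/\beta)(1-\beta)\kappa-o(1)$. Choose $N$ and $K$ so that $\beta$ is close to $\sqrt\alpha$.
\end{proof}

The factors $(1+\delta)\kappa$ and $(1-\sqrt\alpha)^2\kappa$ agree in the limit of small $\alpha$ and $\delta$.

\section{Some families of designs}\label{s:examples}

The following lemma bounds the relaxation times from both sides.

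\begin{lemma}\label{l:tau}
(i) If every $P\in\cP$ has a decoupling with constant $\kappa$, then $\tau_\beta\le\kappa/\beta$.

(ii) If some $P\in\cP$ has a correlation matrix with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$, then $\tau_{1/2}\ge\max\{\lambda_{\max},1/\lambda_{\min}\}$.
\end{lemma}

\begin{proof}
(i) Let $F(A)=\E\Var(h\mid W,X_{A^c})\le G_h(A)$. By (T1), (T2) and (\ref{e:kappa}) with $V=\emptyset$,
\[
\E\,G_h(A)\ge\E\,\widehat F(\one_A)\ge\widehat F(\E\one_A)\ge\beta F([N])\ge\beta\Var(h)/\kappa .
\]

(ii) Standardize the variables. For a unit vector $v$ and signs $\sigma\in\{\pm1\}^N$, let $h=\sum_iv_iX_i$, $h_\sigma=\sum_i\sigma_iv_iX_i$ and $A=\{i:\sigma_i=1\}$. Then $h-h_\sigma$ ignores $X_A$, and $h+h_\sigma$ ignores $X_{A^c}$. For uniformly random signs, $\E\|h_\sigma\|^2=1$.

If $v$ is a top eigenvector, then $\E\,G_h(A)\le\E\|h_\sigma\|^2=1$, so $\tau_{1/2}\ge\lambda_{\max}$. If $v$ is a bottom eigenvector, fix $\sigma$ with $\|h_\sigma\|^2\ge1$. Both $G_{h_\sigma}(A)$ and $G_{h_\sigma}(A^c)$ are at most $\|h\|^2=\lambda_{\min}$. Choosing between $A$ and $A^c$ with a fair coin gives $\tau_{1/2}\ge1/\lambda_{\min}$.
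\end{proof}

In the rest of this section, necessity refers to any fixed level $\alpha\in(0,1/2)$.

\subsection{Independent variables}

For the family of product designs, $\kappa=1$, so $\tau_\beta\le1/\beta$. Taking $A=[N]$ with probability $\beta$, and $A=\emptyset$ otherwise, shows that equality holds.

\begin{corollary}
For independent variables, irrelevant variables are never necessary, and $1/(4\alpha)\le\rho_\alpha\le4/\alpha$.
\end{corollary}

Here inflation just adds independent irrelevant variables. So any risk bound for a learner that tolerates such variables becomes, by Theorem~\ref{t:wrapper}, a bound for an exclusive learner. One replaces $N$ by $O(N/(\alpha\delta^2))$, multiplies by $1+\delta$, and adds $\eta$. When the bound is logarithmic in $N$, even its leading constant survives.

Sparse linear regression illustrates this. Let the variables be independent standard Gaussians, let $f$ be linear with at most $K$ nonzero coefficients, and let the noise be Gaussian with known variance $\sigma^2$. Su and Cand\`es \cite[Theorems 1.2 and 1.3]{SC} consider $K/N\to0$ and $(K\ln N)/m\to0$. For any $\delta>0$, they show that SLOPE has excess risk at most $(2+\delta)\sigma^2K\ln(N/K)/m$ with probability tending to one, and that the constant $2$ is optimal.

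For a linear $h$ the function $F$ is additive, so Steps 2 and 3 can be done exactly by sorting, with no need for $h$ to be bounded. In Step 3 we take $w_i=H(\{i\})-H(\emptyset)$ and let $B_j$ contain the $j$ lightest variables. Lemma~\ref{l:rank} then holds with no error terms, and so (\ref{e:pointwise}) holds with $\xi=0$. Since $\ln(MN/K)\sim\ln(N/K)$, using SLOPE as the base learner gets arbitrarily close to the optimal constant, with FDR at most $\alpha$ at every sample size.

\subsection{Gaussian variables}

\begin{corollary}\label{c:gauss}
A nondegenerate Gaussian design has a decoupling whose constant is the condition number of its correlation matrix. For a hereditary family of such designs, irrelevant variables are necessary if and only if these condition numbers are unbounded.
\end{corollary}

\begin{proof}
Suppose that the covariance matrix satisfies $aI\preceq\Sigma\preceq bI$. Write $X=W+\sqrt a\,\varepsilon$, where $W$ is Gaussian with covariance $\Sigma-aI$ and $\varepsilon$ is an independent standard Gaussian vector. The $X_i$ are independent given $W$.

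Given $X_V$, the pair $(X_{V^c},W)$ is Gaussian. The covariance of $X_{V^c}$ is then at most $bI$, and it becomes $aI$ on further conditioning on $W$. By (T5), inequality (\ref{e:kappa}) holds with $\kappa=b/a$. Rescaling the variables to unit variance gives the first claim. The second follows from Lemma~\ref{l:tau} and Theorem~\ref{t:dichotomy}.
\end{proof}

\subsection{Markov random fields}

Let $P\in\cP$ be a Markov random field on a graph of maximum degree $\Delta$. Color the graph properly with $\Delta+1$ colors. Let $C$ be the class of a uniformly random color, and let $W=(C,X_{C^c})$. The variables are independent given $W$, and $\E\Var(f\mid W,X_V)=\E\,G_f(C\setminus V)$. By (\ref{e:cond}), $W$ is a decoupling with constant $\tau_{1/(\Delta+1)}$ whenever that is finite. So by (\ref{e:power}), for fields of bounded degree, Theorem~\ref{t:wrapper} applies with a bounded $\kappa$ \emph{whenever} irrelevant variables are unnecessary.

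\begin{corollary}
Fix $\Delta\ge3$ and $\theta\ge0$. Let $\cP$ consist of the Ising models $P(x)\propto\exp(\theta\sum_{i\sim j}x_ix_j)$, $x\in\{\pm1\}^N$, on graphs of maximum degree at most $\Delta$, together with their conditional laws. Irrelevant variables are necessary for $\cP$ if and only if $(\Delta-1)\tanh\theta\ge1$.
\end{corollary}

\begin{proof}
Suppose $(\Delta-1)\tanh\theta<1$. The members of $\cP$ are then uniformly spectrally independent \cite{CLV}, and their conditional marginals are bounded away from zero. By \cite[Theorem 1.7]{Blanca}, there is a constant $C=C(\Delta,\theta)$ such that
\[
\min_i\PP[i\in A]\cdot\operatorname{Ent}(u)\le C\,\E\operatorname{Ent}(u\mid X_{A^c})
\]
for all random sets $A$ and all $u\ge0$, where $\operatorname{Ent}(u)=\E[u\ln u]-\E u\ln\E u$. Taking $u=1+th$ and $t\to0$ gives $\tau_\beta\le C/\beta$.

Suppose instead that $(\Delta-1)\tanh\theta\ge1$, and take a $\Delta$-regular graph of girth greater than $2d$. By Griffiths' inequality \cite{Gri}, deleting edges cannot increase correlations. Keeping only a shortest path shows that $\E X_iX_j\ge(\tanh\theta)^{\operatorname{dist}(i,j)}$. Every row sum of the correlation matrix is therefore at least $\sum_{l=1}^d\Delta(\Delta-1)^{l-1}(\tanh\theta)^l\ge d$. So $\lambda_{\max}\ge d$, and since $d$ is arbitrary, Lemma~\ref{l:tau} gives $\tau_{1/2}=\infty$. In both cases Theorem~\ref{t:dichotomy} completes the proof.
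\end{proof}

\section{Conclusions}

When the design is known, the worst-case cost of avoiding irrelevant variables is governed by the relaxation time of block Gibbs sampling. For independent, Gaussian and bounded-degree Markov designs, whenever that cost is bounded, one reduction makes any learner exclusive, with a bounded loss relative to its risk on the inflated examples.

The sources of Helmbold and Long lie outside our upper bounds for two reasons. Their design depends on which variables are relevant, so the learner does not know it. Also, with $K$ relevant variables of edge $\gamma$, their correlation matrix has $\lambda_{\max}=1+4\gamma^2(K-1)$, so by Lemma~\ref{l:tau} the relaxation time diverges whenever $\gamma^2K$ does. Our results show that every example of their phenomenon must have at least one of these two features: an unknown design, or a slow block sampler for the design or its conditional laws.

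We have not characterized the price of exclusiveness for unknown designs. We also do not know whether every family with finite $\tau_{1/2}$ admits an efficient reduction, since ours needs a decoupling.

\appendix
\section{Appendices}

\subsection{Proof of (T2)}\label{a:sub}
The $\Pi_A$ are orthogonal projections on $L^2(W,Z)$. By Fubini's theorem, applied given $W$, they satisfy $\Pi_A\Pi_B=\Pi_{A\cup B}$. Thus $F(A)=\|h\|^2-\|\Pi_Ah\|^2$, and $F(B)-F(A)=\|\Pi_Ah-\Pi_Bh\|^2$ for $A\subseteq B$. In particular,
\[
F(A\cup\{c\})-F(A)=\|\Pi_A(h-\Pi_{\{c\}}h)\|^2 .
\]
This is nonnegative and nonincreasing in $A$, which gives monotonicity and submodularity. \qed

\subsection{Proof of (T3)}\label{a:opt}
The method is standard; see \cite{HK}. Sort the coordinates of $x$ in decreasing order. The increments of $F$ along the initial segments of this order form a subgradient of $\widehat F$ at $x$ \cite{Lov}. So $n+1$ estimates of $F$ give an unbiased estimate, of norm at most $2\sqrt n$, of a subgradient of $\widehat F(x)-t\sum_cx_c$. The domain has diameter at most $\sqrt n$. After $k$ steps of projected stochastic subgradient descent, the average iterate has expected error $O(n/\sqrt k)$ \cite{NJLS}.

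Taking $t=0$ gives the first claim. For the second, optimize over the whole cube and threshold the result $x$ at a uniformly random level. The resulting set $A$ has $\E[F(A)-t|A|\mid x]=\widehat F(x)-t\sum_cx_c$, and the minimum over the cube is at most the minimum over sets. \qed

\subsection{Proof of (\ref{e:power})}\label{a:tau}
For fixed sets $A$ and $A'$, apply (\ref{e:cond}) with $U=A\cup A'$ to a fair choice between them:
\[
G_h(A\cup A')\le\tau_{1/2}\,\big(G_h(A)+G_h(A')\big)/2 .
\]
Now let $A$ be random with $\PP[i\in A]\ge\beta$ for all $i$, and let $U_j$ be the union of $2^j$ independent copies of it. By induction, $\E\,G_h(U_j)\le\tau_{1/2}^{\,j}\,\E\,G_h(A)$. For $j=\lceil\log_2(1/\beta)\rceil$, each variable lies in $U_j$ with probability at least $1-1/e>1/2$. Hence $\Var(h)\le\tau_{1/2}\,\E\,G_h(U_j)\le\tau_{1/2}^{\,j+1}\,\E\,G_h(A)$. \qed

\end{document}
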